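\documentclass[10pt]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}
\usepackage{tikz}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dotsgrid}{\draw[gray,very thin] (0,0) grid (4,4);
  \foreach \x/\y in {0.5/3.5,0.5/2.5,1.5/2.5,2.5/1.5,3.5/0.5}
  {\fill (\x,\y) circle (0.15);}}

\title{Maximum Matrix Contraction\\ with few aligned ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In the {\it Maximum Matrix Contraction problem}, consecutive lines and columns of a binary matrix are merged, without collision, so as to maximize the number of neighbor pairs of ones. We ask how the problem depends on the number $k$ of pairs of ones that share a line or a column. Up to powers of $\log k$, the answer is the function $\varphi(k)=k/2^{\sqrt{2\log_2 k}}$. If the matrix has $n\geq 2k^2$ ones, a contraction with $\Omega(n/(\varphi(k)\log^{1/2}k))$ neighbor pairs can be found in polynomial time, and there are arbitrarily large matrices on which this is optimal up to a factor $O(\log^3 k)$. For every large fixed $k$, the problem is approximable within $O(\varphi(k)\log^{1/2}k)$, and every achievable ratio is $\Omega(\varphi(k)/\log^{9/2}k)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For arbitrary matrices, our method improves the known ratio $2\sqrt n$ to $\sqrt n/2^{(1/2-o(1))\sqrt{\log_2 n}}$.
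\end{abstract}

\section{Introduction}
\label{sect:intro}

Consider an array with $n$ dots in distinct entries. We may merge two consecutive lines, or two consecutive columns, as long as no two dots fall into one entry. The \emph{density} of the result is its number of pairs of neighbor dots, diagonals included. Maximizing it is the Maximum Matrix Contraction problem (MMC) of Watel and Poirion \cite{WP}. We say that two dots are \emph{aligned} if they share a line or a column of the initial array. Such a pair can be kept apart in one direction only, while any other pair leaves a choice. Figure~\ref{fig:example} shows an example.

\begin{figure}[!ht]
\centering
\begin{tikzpicture}[scale=0.42]
\begin{scope}
\dotsgrid
\node at (2,-0.9) {$(a)$};
\end{scope}
\begin{scope}[xshift=7cm]
\dotsgrid
\draw[very thick] (0,3)--(4,3) (1,0)--(1,4);
\node at (2,-0.9) {$(b)$};
\end{scope}
\begin{scope}[xshift=14cm]
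\dotsgrid
\draw[very thick] (0,3)--(4,3) (0,2)--(4,2) (1,0)--(1,4) (3,0)--(3,4);
\node at (2,-0.9) {$(c)$};
\end{scope}
\end{tikzpicture}
\caption{The array $(a)$ has two aligned pairs and density 5. In $(b)$ and $(c)$, we merge across every thin boundary. The aligned pairs are separated in $(b)$, but three dots collide. The contraction $(c)$ is valid and has density 7.}
\label{fig:example}
\end{figure}

\paragraph{Motivation.}
Watel and Poirion prove that MMC is NP-Complete and that every maximal solution is a $2\sqrt n$-approximation. Their three heuristics all have a worst case ratio of order $\sqrt n$ \cite{WP,WPapp}, and we know of no better algorithm. However, their application to wind farms starts from an array with no aligned pair. On such an array, as they remark, merging all the lines gives density $n-1$, while no solution exceeds $4n$.

It is thus natural to ask what a few alignments cost. With $k$ aligned pairs, we can contract the array to at most $k+1$ lines and then contract columns as long as possible. This gives density at least $n/(k+1)-1$. Is the loss of a factor $k$ unavoidable, either for the optimal density or for the approximation ratio? To our knowledge, this question has not been considered. The feasible solutions of MMC also appear in the separation of points by axis-parallel lines \cite{CDKW}, but the objective there is the number of lines.

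\paragraph{Contributions.}
We show that the loss is smaller than $k$ and we determine it up to logarithmic factors. With logarithms in base 2, let
$$\varphi(k)=\frac{k}{2^{\sqrt{2\log k}}}.$$
On matrices with at most $k$ aligned pairs and $n\geq 2k^2$ ones, a deterministic polynomial algorithm reaches density $\Omega(n/(\varphi(k)\log^{1/2}k))$ (Theorem~\ref{theo:algo}). Some arbitrarily large such matrices have optimal density $O(n\log^{5/2}k/\varphi(k))$ (Theorem~\ref{theo:sparse}). For every large fixed $k$, the best polynomial approximation ratio is $O(\varphi(k)\log^{1/2}k)$ and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is $\Omega(\varphi(k)/\log^{9/2}k)$ (Theorems~\ref{theo:algo} and~\ref{theo:hard}). Finally, we approximate MMC on all matrices within $O(\sqrt n\,\log^{1/4}n/2^{\frac12\sqrt{\log n}})$, which beats $2\sqrt n$ by more than any power of $\log n$ (Theorem~\ref{theo:general}).

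The function $\varphi$ has the same origin in the upper and lower bounds. Both go through $L$ scales, each twice as coarse as the previous one, and gain a factor $2^L$. At scale $\ell$, the number of conflicts is multiplied by about $2^\ell$. The process ends when $2^{1+2+\dots+L}$ reaches $k$, that is, for $L\approx\sqrt{2\log k}$.

Section~\ref{sect:def} fixes the notation. Section~\ref{sect:complexity} contains the reduction and the matrices of low optimal density. The algorithm is described in Section~\ref{sect:approx} and extended to arbitrary matrices in Section~\ref{sect:general}.

\section{Problem definition}
\label{sect:def}

Let $M$ be a binary matrix with $p$ lines, $q$ columns and $n$ ones. We describe a contraction by the boundaries it keeps, which are the complements of the lists $I$ and $J$ of \cite{WP}.

\begin{definition}
The \emph{horizontal cut} $i\in\llbracket 1;p-1\rrbracket$ lies between lines $i$ and $i+1$. \emph{Vertical cuts} are defined likewise. A \emph{grid} $(H,V)$ is a set $H$ of horizontal cuts and a set $V$ of vertical cuts. The set $H$ divides $M$ into \emph{bands}, $V$ divides it into \emph{strips}, and a band meets a strip in a \emph{cell}. A cell is \emph{crowded} if it contains at least two ones. The grid is \emph{valid} if no cell is crowded. A \emph{refinement} of a grid is obtained by adding cuts.
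\end{definition}

\begin{definition}
Two ones are \emph{close} in $(H,V)$ if at most one cut of $H$ and at most one cut of $V$ separate them. A one is \emph{isolated} if it is close to no other one, and $W(H,V)$ is the number of ones that are not isolated. The \emph{density} $d(H,V)$ of a valid grid is its number of close pairs.
\end{definition}

In a valid grid, a one is close to at most 8 others. Hence
\begin{equation}
\label{eq:dW}
W(H,V)/2\leq d(H,V)\leq 4W(H,V)\leq 4n.
\end{equation}

\begin{definition}
An \emph{aligned pair} is a pair of ones in the same line or the same column. The set $H$ is \emph{admissible} if it separates any two ones of the same column, and $V$ is \emph{admissible} if it separates any two ones of the same line. A grid is admissible if both its sets are.
\end{definition}

A valid grid is admissible. Conversely, if $H$ is admissible and we add all the vertical cuts inside a strip, no crowded cell remains in that strip. The same holds for $V$ and a band.

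\begin{example}
The grid $(\{1\},\{1\})$ of Figure~\ref{fig:example}.b is admissible, has one crowded cell, and satisfies $W=5$. Figure~\ref{fig:example}.c is its valid refinement $(\{1,2\},\{1,3\})$.
\end{example}

\begin{problem}
MMC asks for a valid grid of maximum density. This density is denoted by $\OPT(M)$. We call \emph{$k$-MMC} the restriction of MMC to matrices with at most $k$ aligned pairs.
\end{problem}

For $x\geq 2$, we set $\psi(x)=\varphi(x)\sqrt{\log x}$. The functions $\varphi$ and $\psi$ are increasing on this range, and multiplying $x$ by a constant changes them by a constant factor. All the constants hidden in $O$ and $\Omega$ are absolute.

\section{Complexity}
\label{sect:complexity}

The goal of this section is the following lower bound.

\begin{theorem}
\label{theo:hard}
There is a constant $c>0$ such that, for every sufficiently large fixed $k$, $k$-MMC cannot be approximated in polynomial time within $c\,\varphi(k)/\log^{9/2}k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if each line and each column contains at most two ones.
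\end{theorem}

We rely on a theorem of Bhangale and Khot \cite{BK}: \emph{there is a constant $c'>0$ such that, for every sufficiently large fixed $\Delta$, no randomized polynomial algorithm approximates the independence number of graphs of maximum degree $\Delta$ within $c'\Delta/\log^2\Delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.}

As in \cite{WP}, a conflict between two nodes is encoded by a pair of ones placed on the lines of the first node and the columns of the second. The difficulty is that this pair adds to the density when it almost collides. We therefore protect each family of conflicts with a sparser random family, drawn at half the scale. This uses the classical principle that a solution satisfying a random sample of constraints violates few of the others, see for instance \cite{Clarkson}.

\subsection{The reduction}

Let $K$ be a large power of 2. Let $G$ be a graph with $\nu$ nodes, maximum degree less than $K$ and independence number $\alpha$. Note that $\alpha\geq\nu/K$.

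Let $L$ be the least integer with $L(L+1)/2\geq\log K$, so that $L=\sqrt{2\log K}+O(1)$. The \emph{levels} are the integers $\ell\in\llbracket 0;L+1\rrbracket$. We set $m_\ell=K/2^\ell$, which is an even integer, and
$$\pi_\ell=\frac{\min(2^{\ell(\ell+1)/2},K)}{64K^2}\quad(0\leq\ell\leq L),\qquad \pi_{L+1}=\frac1{32}.$$
We have $\pi_L=1/(64K)$, $\sum_{\ell\leq L}\pi_\ell\leq 1/(32K)$, and $\pi_\ell\leq2^\ell\pi_{\ell-1}$ for $1\leq\ell\leq L$.

\paragraph{Arcs.}
For each node $u$ and each \emph{color} $i\in\llbracket1;K\rrbracket$, we create a \emph{line variable} and a \emph{column variable} of color $i$ \emph{over} $u$. There are $N=\nu K$ variables of each kind. Let $x$ be a line variable over $u$ and $y$ a column variable over $v$. We call $(x,y)$ a \emph{conflict pair} if $uv$ is an edge of $G$, and a \emph{profit pair} if $u=v$.

Independently, each such pair receives at most one \emph{type} $(\ell,a)$, where $a\in\{0,1\}$. A conflict pair receives each type with $\ell\leq L$ with probability $\pi_\ell$. A profit pair receives each type with $\ell=L+1$ with probability $\pi_{L+1}$.

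A \emph{line star} consists of the pairs with a given $x$ and a given color of $y$. A \emph{column star} consists of the pairs with a given $y$ and a given color of $x$. A star has fewer than $K$ conflict pairs and one profit pair, so its expected number of typed pairs is at most $1/8$. An \emph{arc} is a typed pair that is the only typed pair in both of its stars. Thus the arcs with a given ordered pair of colors form a matching, and there are at most $NK$ arcs. Finally, each arc $e$ of level $\ell$ receives an independent uniform \emph{shift} $\sigma_e\in\Z_{m_\ell}$. We identify $\Z_{m_\ell}$ with $\llbracket0;m_\ell-1\rrbracket$.

\paragraph{The matrix.}
We describe the ones of $M$ as points of the plane. The lines and columns of $M$ are their distinct ordinates and abscissas. Each line variable owns a copy of the segment $[0,K]$ on the vertical axis, and each column variable owns one on the horizontal axis. On each axis, the segments are disjoint and sorted by color.

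Between two consecutive colors of the vertical axis, we put two \emph{separators} with disjoint ranges of ordinates. A separator is a pair of ones in a column of its own, to the right of all the segments. We do the same on the other axis. In a valid grid, segments of different colors are then separated by at least two cuts.

Let $\theta_\ell=2^{-\ell-2}$ and, for $z\in\Z_{m_\ell}$, let
$$B_\ell(z,\eta)=[\,z2^\ell+\eta,\ (z+1)2^\ell-\eta\,].$$
We give each arc $e$ of level $\ell$ its own number $\eta_e\in(\theta_{\ell+1},\theta_\ell)$. Let $e=(x,y)$ have type $(\ell,a)$. For each $z\in\Z_{m_\ell}$ of parity $a$, consider the square whose sides are $B_\ell(z,\eta_e)$ in the segment of $x$ and $B_\ell(z+\sigma_e,\eta_e)$ in the segment of $y$. We put a one at its lower left and upper right corners. These $m_\ell$ ones form the \emph{chain} of $e$.

Since the numbers $\eta_e$ are distinct, the only aligned pairs are the $4(K-1)$ separators. No line or column contains three ones.

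\subsection{A counting lemma}

A \emph{family} $S$ of level $\ell$ assigns a set $S_x\subseteq\Z_{m_\ell}$ to every variable $x$ of either kind. We write $s_x=|S_x|/m_\ell$, and $r(S)$ is the number of nonempty sets. Let
$$Q_{\ell,a}(S)=\frac1{m_\ell}\sum_{e=(x,y)}|(S_x+\sigma_e)\cap S_y|,\qquad
\mu_\ell(S)=\pi_\ell\sum_{(x,y)}s_xs_y.$$
The first sum is over the arcs of type $(\ell,a)$. The second is over all conflict pairs if $\ell\leq L$, and over all profit pairs if $\ell=L+1$.

The shifts define a random cyclic lift of the graph of arcs. The use of characters and dyadic classes below follows the analysis of random lifts in \cite{ACKM,BL}. We give a full proof because we need an error term that depends on $r(S)$.

\begin{lemma}
\label{lem:count}
There is $\Lambda=\Theta(\log^2K)$ such that, with probability tending to 1 when $K$ is fixed and $\nu\to\infty$, every type $(\ell,a)$ and every family $S$ of level $\ell$ satisfy
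$$\mu_\ell(S)/8-\Lambda(r(S)+\nu)\ \leq\ Q_{\ell,a}(S)\ \leq\ 2\mu_\ell(S)+\Lambda(r(S)+\nu).$$
\end{lemma}

\begin{proof}
It suffices to treat one type. We write $Q$, $\mu$, $m$ and $r$ for short, and $\sum_e$ for a sum over the arcs $e=(x,y)$ of this type. We compare both $\mu$ and $Q$ with $A=\sum_es_xs_y$.

\emph{The choice of the arcs.} Fix the vector $s$. Let $A_0$ be the sum of $s_xs_y$ over the pairs that receive our type. Let $A_1$ (resp.\ $A_2$) be the part of this sum due to pairs that are the only typed pair of their line (resp.\ column) star. Then $A_1+A_2-A_0\leq A\leq A_0$. Each $A_i$ is a sum of independent random variables in $[0,1]$, one per pair or one per star. The mean of $A_0$ is $\mu$, and the means of $A_1$ and $A_2$ lie in $[7\mu/8,\mu]$. By Bernstein's inequality, each $A_i$ is within $\mu/8+5t$ of its mean, except with probability $2\exp(-t)$.

We take $t=2r\ln K+3\nu$. A coordinate of $s$ has at most $K$ nonzero values, so the sum of $K^{-2r}$ over all vectors $s$ is at most $(1+1/K)^{2N}\leq\exp(2\nu)$. Thus, except with probability $6\exp(-\nu)$, every family satisfies
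\begin{equation}
\label{eq:arcs}
3\mu/8-15t\leq A\leq9\mu/8+5t.
\end{equation}

\emph{The choice of the shifts.} We now fix the arcs. Let $\mathcal G$ be the set of complex vectors $g$, indexed by the variables, whose entries have modulus at most 1 and have real and imaginary parts in $K^{-3}\Z$. If $g$ has $j$ nonzero entries, let $t(g)=10j\ln K+3\nu/K^2$. For a nontrivial character $\chi$ of $\Z_m$, the numbers $\chi(\sigma_e)$ are independent and have mean 0. Hoeffding's inequality, applied to the real and imaginary parts, gives
\begin{equation}
\label{eq:hoeff}
\Big|\sum_e\chi(\sigma_e)g_x\overline{g_y}\Big|\leq2\Big(t(g)\sum_e|g_xg_y|^2\Big)^{1/2}
\end{equation}
except with probability $4\exp(-t(g))$. An entry has at most $K^7$ values, and $(1+K^{-3})^{2N}\leq\exp(2\nu/K^2)$. Hence (\ref{eq:hoeff}) holds for all $g\in\mathcal G$ and all nontrivial $\chi$, except with probability $4K\exp(-\nu/K^2)$. We assume that it does.

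Given a family $S$, let $f_x(\chi)=\frac1m\sum_{z\in S_x}\chi(z)$. Orthogonality of characters gives $\sum_\chi|f_x(\chi)|^2=s_x$ and
$$Q-A=\sum_{\chi\neq1}\sum_e\chi(\sigma_e)f_x(\chi)\overline{f_y(\chi)}.$$
We round the real and imaginary parts of $f(\chi)$ toward zero to get $g(\chi)\in\mathcal G$. This changes the right-hand side by at most $3K^{-3}\cdot K\cdot NK=3\nu$. Let $b_x(\chi)=|g_x(\chi)|^2/s_x$, or 0 if $s_x=0$. Then $\sum_\chi b_x(\chi)\leq1$, and each nonzero $b_x(\chi)$ is at least $K^{-6}$.

Fix $\chi\neq1$. For powers of two $\beta,\gamma\in[K^{-6},1]$, let $X_\beta$ be the set of line variables with $b_x\in(\beta/2,\beta]$, and $Y_\gamma$ the set of column variables with $b_y\in(\gamma/2,\gamma]$. Let $A_{\beta\gamma}$ be the part of $A$ due to arcs in $X_\beta\times Y_\gamma$, and let
$$t_{\beta\gamma}=10(\beta|X_\beta|+\gamma|Y_\gamma|)\ln K+3\nu/K^2.$$
The restriction $g'$ of $g(\chi)$ to $X_\beta\cup Y_\gamma$ satisfies $\sum_e|g'_xg'_y|^2\leq\beta\gamma A_{\beta\gamma}$ and $\beta\gamma\,t(g')\leq(\beta+\gamma)t_{\beta\gamma}$. For this vector, the bound (\ref{eq:hoeff}) is therefore at most
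$$2\sqrt{(\beta+\gamma)A_{\beta\gamma}t_{\beta\gamma}}\leq(\beta+\gamma)A_{\beta\gamma}/8+8t_{\beta\gamma}.$$
Summing over the $O(\log K)$ values of each of $\beta$ and $\gamma$, we obtain
$$\Big|\sum_e\chi(\sigma_e)g_x(\chi)\overline{g_y(\chi)}\Big|\leq\frac14\sum_es_xs_y(b_x+b_y)+O(\log^2K)\Big(\sum_xb_x+\frac{\nu}{K^2}\Big),$$
where the last sum is over the variables of both kinds. Summing over $\chi$ gives $|Q-A|\leq A/2+O(\log^2K)(r+\nu)$. Together with (\ref{eq:arcs}), this proves the lemma. \qed
\end{proof}

\subsection{The density of the instance}

In the next two lemmas, we assume that the conclusion of Lemma~\ref{lem:count} holds.

\begin{lemma}
\label{lem:yes}
We have $\OPT(M)\geq\alpha K^3/2^{L+11}$ and $n\geq\nu K^3/2^{L+10}$.
\end{lemma}

\begin{proof}
Let $X$ be a set of at least $\nu/K$ nodes. We apply Lemma~\ref{lem:count} to the family of level $L+1$ whose sets are full over $X$ and empty elsewhere. The number of profit arcs over $X$ is at least $K^2|X|/256-3\Lambda K|X|\geq K^2|X|/512$. Each of their chains has $K/2^{L+1}$ ones. Taking all the nodes gives the bound on $n$.

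Now let $X$ be a maximum independent set, and call \emph{active} the segments of the variables over $X$. We merge all the lines of each active segment of the vertical axis. In each active segment of the horizontal axis, we merge the columns that have the same nearest multiple of $2^{L+1}$. We keep all other cuts.

Suppose that two ones share a cell. They do not form a separator, so they differ in both coordinates. Hence they lie in the same two active segments, and thus in the same chain. As $X$ is independent, this is the chain of a profit arc. But the abscissas of such a chain have distinct nearest multiples of $2^{L+1}$, since the indices $z+\sigma_e$ all have the same parity. So the grid is valid. For each profit arc over $X$, the two corners of each of its $K/2^{L+2}$ squares are close. \qed
\end{proof}

\begin{lemma}
\label{lem:no}
We have $\OPT(M)=O(\alpha K^3\log^{5/2}K)$.
\end{lemma}

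\begin{proof}
Fix a valid grid and draw its cuts as straight lines between the points. We split each chain into at most two \emph{pieces}, according to whether $z+\sigma_e$ wraps around modulo $m_\ell$. A piece is increasing in both coordinates. A \emph{link} is a pair of consecutive ones of a piece.

\emph{Reduction to links.} If a one is close to another one of its piece, it belongs to a close link. Suppose that a one of a piece $P$ is close to a one of another piece $P'$. Because of the separators, the arcs of $P$ and $P'$ have the same pair of colors. They are thus equal or disjoint, and in both cases $P$ and $P'$ span disjoint intervals on each axis. So our one lies in one of the first two or last two bands that meet $P$, and likewise for the strips. This leaves at most 16 ones of $P$. Lastly, $O(K)$ ones belong to a separator or are close to one. By (\ref{eq:dW}), the density is at most $O(NK)$ plus 8 times the number of close links.

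\emph{Free and open positions.} In the segment of a variable $x$, we say that $z\in\Z_{m_\ell}$ is \emph{free} if $B_\ell(z,\theta_{\ell+1})$ contains no cut, and \emph{open} if $B_\ell(z,\theta_\ell)$ contains at most one cut. Let $f^\ell_x$ and $o^\ell_x$ be the proportions of free and open positions. The interval $B_{\ell+1}(z,\theta_{\ell+1})$ contains the disjoint intervals $B_\ell(2z,\theta_{\ell+1})$ and $B_\ell(2z+1,\theta_{\ell+1})$. If $z$ is open at level $\ell+1$, then $2z$ or $2z+1$ is free at level $\ell$. Hence $o^{\ell+1}_x\leq2f^\ell_x$.

Let $X$ be a set of at least $\nu/K$ nodes, and let $(\ell,a)$ be a type with $\ell\leq L$. We define a family $S$. A line variable over $X$ gets its free positions of parity $a$, a column variable over $X$ gets all its free positions, and the other sets are empty. Then $Q_{\ell,a}(S)=0$, as otherwise the two corners of some square would share a cell. Lemma~\ref{lem:count} gives $\mu_\ell(S)\leq24\Lambda K|X|$. Adding the two parities and using $o^{\ell+1}\leq2f^\ell$, we get
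\begin{equation}
\label{eq:open}
\pi_\ell\sum_{(x,y)}o^{\ell+1}_xo^{\ell+1}_y\leq192\Lambda K|X|,
\end{equation}
where the sum is over the conflict pairs with both variables over $X$.

Let $S^\ell$ be the family of the open positions of level $\ell$. Each link of an arc $e$ of level $\ell$ spans a rectangle whose sides contain $B_\ell(z,\theta_\ell)$ and $B_\ell(z+\sigma_e,\theta_\ell)$ for some $z$, and different links of $e$ have different values of $z$. If the link is close, these two positions are open. By Lemma~\ref{lem:count}, the number of close links of level $\ell$ is at most
\begin{equation}
\label{eq:links}
m_\ell\big(Q_{\ell,0}(S^\ell)+Q_{\ell,1}(S^\ell)\big)\leq\frac K{2^\ell}\big(4\mu_\ell(S^\ell)+6\Lambda N\big).
\end{equation}

\emph{Conflict links.} There are at most $NK^2$ conflict pairs, so $\mu_0(S^0)\leq N$. For $1\leq\ell\leq L$, we use $\pi_\ell\leq2^\ell\pi_{\ell-1}$ and (\ref{eq:open}) at level $\ell-1$, with $X$ the set of all nodes. This gives $\mu_\ell(S^\ell)\leq192\cdot2^\ell\Lambda N$. By (\ref{eq:links}), each level $\ell\leq L$ has $O(\Lambda NK)$ close links.

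\emph{Profit links.} Let $\xi_u$ and $\zeta_u$ be the averages of $o^{L+1}$ on the line variables and on the column variables over $u$. Then $\mu_{L+1}(S^{L+1})=\frac{K^2}{32}\sum_u\xi_u\zeta_u$. For $\tau\in(0,1]$, let $X_\tau=\{u:\xi_u\zeta_u\geq\tau\}$. We claim that $|X_\tau|=O(\alpha\Lambda/\tau)$.

This is clear if $|X_\tau|<\nu/K$. Otherwise, (\ref{eq:open}) at level $L$ shows that the sum of $\xi_u\zeta_v+\xi_v\zeta_u$ over the edges $uv$ inside $X_\tau$ is $O(\Lambda|X_\tau|)$. Each term is at least $2\sqrt{\xi_u\zeta_u\xi_v\zeta_v}\geq2\tau$. So $X_\tau$ induces a graph of average degree $O(\Lambda/\tau)$, and the claim follows from Tur\'an's theorem. Therefore
$$\sum_u\xi_u\zeta_u\leq\frac\nu K+\int_{1/K}^1|X_\tau|\,d\tau=O(\alpha\Lambda\log K).$$
Since $2^L\geq\log K$ and $N\leq\alpha K^2$, (\ref{eq:links}) shows that level $L+1$ has $O(\Lambda\alpha K^3)$ close links.

Adding up all the levels, the density is $O(L\Lambda\alpha K^3)$. \qed
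\end{proof}

\begin{proof}[of Theorem~\ref{theo:hard}]
Let $K$ be the largest power of 2 with $4K\leq k$. Then $M$ is an instance of $k$-MMC, built in polynomial time, and $K/2^L=\Theta(\varphi(k))$. By Lemmas~\ref{lem:count}, \ref{lem:yes} and~\ref{lem:no}, the density returned by a $\rho$-approximation on $M$ determines $\alpha$ within a factor $O(\rho2^L\log^{5/2}K)$, with high probability when $\nu$ is large. Graphs of bounded size can be solved exactly. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the theorem of \cite{BK} with $\Delta=K-1$ forces this factor to be $\Omega(K/\log^2K)$. Hence $\rho=\Omega(\varphi(k)/\log^{9/2}k)$. \qed
\end{proof}

The same construction gives an unconditional bound on the optimal density.

\begin{theorem}
\label{theo:sparse}
For every $k\geq2$, there are matrices with at most $k$ aligned pairs and an arbitrarily large number $n$ of ones such that $\OPT(M)=O(n\log^{5/2}k/\varphi(k))$.
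\end{theorem}

\begin{proof}
For bounded $k$, this follows from (\ref{eq:dW}). Otherwise, we choose $K$ as above and take for $G$ a disjoint union of many cliques of size $K$, so that $\alpha=\nu/K$. Lemmas~\ref{lem:yes} and~\ref{lem:no} give $\OPT(M)/n=O(2^L\log^{5/2}K/K)$. \qed
\end{proof}

In the next section, we show that both theorems are tight up to powers of $\log k$.

\section{Approximability}
\label{sect:approx}

Our algorithm starts from an admissible grid with few isolated ones and turns it into a valid grid. We first handle the case where each strip has few crowded cells. Two cells are \emph{adjacent} if they share a side or a corner.

\begin{lemma}
\label{lem:repair}
Let $D$ be a power of 2, and let $(H,V)$ be an admissible grid with at most $D$ crowded cells per strip. Let $U$ be the number of non-isolated ones whose cell is neither crowded nor adjacent to a crowded cell. A valid refinement of density at least $U/(32D)$ can be computed in time polynomial in $D$ and the size of $M$.
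\end{lemma}

\begin{proof}
We group consecutive bands two by two, choosing one of the two possible alignments at random. The first and last bands may stay alone. We select each group with probability $1/(4D)$. We add all the horizontal cuts inside the bands that are not selected. We also add all the vertical cuts inside each strip that has a crowded cell of $(H,V)$ in a selected band. Every crowded cell is now fully cut in some direction, so the grid is valid.

Let $x$ be a one counted by $U$, and let $y$ be close to $x$ in $(H,V)$. With probability at least $1/(8D)$, they lie in the same group and this group is selected. Their strips have at most $2D$ crowded cells. None of these is in the group of $x$, since it would be equal or adjacent to the cell of $x$. So, with conditional probability at least $1/2$, none is in a selected band, and then $x$ and $y$ remain close. The expected number of non-isolated ones is at least $U/(16D)$, and we conclude with (\ref{eq:dW}).

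The argument only needs the selections to be pairwise independent. We can thus try all the points of a sample space of polynomial size \cite{Luby}. \qed
\end{proof}

The next lemma is the core of the algorithm. Starting from a valid grid, we repeatedly remove about half of the vertical cuts that we are allowed to remove. If the crowded cells multiply quickly, the previous grid had many close pairs and Lemma~\ref{lem:repair} finds a good solution. If they do not, we can afford many rounds.

\begin{lemma}
\label{lem:core}
Let $h\geq2$, and let $(H,V)$ be an admissible grid with at most $h$ nonempty cells per strip. A valid refinement of density $\Omega(W(H,V)/\psi(h))$ can be computed in time polynomial in $h$ and the size of $M$.
\end{lemma}

\begin{proof}
Let $T=\max(0,\lfloor\sqrt{2\log h}\rfloor-7)$ and $D_t=2^{t(t+11)/2}$, so that $D_{t+1}=2^{t+6}D_t$. We build sets $V_0\supseteq V_1\supseteq\dots\supseteq V_T\supseteq V$ such that $(H,V_t)$ has at most $D_t$ crowded cells per strip.

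Let $V_0$ be an inclusion-minimal superset of $V$ such that $(H,V_0)$ is valid. Given $V_t$, a cut of $V_t\setminus V$ is \emph{heavy} if removing it alone creates a strip with more than $D_{t+1}$ crowded cells, and \emph{light} otherwise. We get $V_{t+1}$ by removing the first light cut, the third one, and so on. A new strip is an old strip or the union of two old strips along a light cut, so the invariant is preserved.

We apply Lemma~\ref{lem:repair} to each $(H,V_t)$ with $D=D_t$, and return the best among the resulting grids and $(H,V_0)$. Let $R$ be its density, $W_t=W(H,V_t)$ and $v_t=|V_t\setminus V|$. We prove by induction that
\begin{equation}
\label{eq:induction}
W_t\leq64D_tR\qquad\text{and}\qquad v_t\leq(t+1)R/2^t.
\end{equation}

We have $W_0\leq2R$ by (\ref{eq:dW}). By minimality, each cut of $V_0\setminus V$ is the only cut separating some pair of ones. These pairs are close and distinct, so $v_0\leq R$.

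A one lying in a crowded cell of $(H,V_{t+1})$ is not isolated in $(H,V_t)$. Hence these cells contain at most $W_t$ ones, and there are at most $W_t/2$ of them. The non-crowded cells adjacent to them contain at most $4W_t$ ones. By Lemma~\ref{lem:repair},
$$W_{t+1}\leq5W_t+32D_{t+1}R\leq64D_{t+1}R.$$
The two strips along a heavy cut of $V_t$ contain more than $2D_{t+1}$ ones that are not isolated in $(H,V_t)$, and a strip borders at most two cuts. So there are at most $W_t/D_{t+1}\leq R/2^t$ heavy cuts. Thus $v_{t+1}\leq(v_t+R/2^t)/2$, which completes the proof of (\ref{eq:induction}).

Consider now a one $x$ that is isolated in $(H,V_T)$ but close to some $y$ in $(H,V)$. At least two cuts of $V_T$ separate $x$ from $y$, and one of the two nearest to $x$ is not in $V$. So $x$ is alone in its cell and lies in one of the four strips nearest to a cut of $V_T\setminus V$. Each strip of $(H,V_T)$ has at most $h$ nonempty cells. Therefore
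$$W(H,V)\leq W_T+4hv_T\leq\Big(64D_T+\frac{4(T+1)h}{2^T}\Big)R.$$
If $T=0$, then $h$ is bounded and we are done. Otherwise $\log(64D_T2^T)\leq(T+7)^2/2\leq\log h$. In particular $D_T\leq h$, so the running time is polynomial, and $W(H,V)\leq(4T+5)hR/2^T=O(\psi(h)R)$. \qed
\end{proof}

\begin{theorem}
\label{theo:algo}
Given $k\geq2$ and a matrix with at most $k$ aligned pairs and $n\geq2k^2$ ones, a deterministic polynomial algorithm returns a valid grid of density $\Omega(n/(\varphi(k)\sqrt{\log k}))$. For every fixed $k\geq2$, $k$-MMC has a polynomial $O(\varphi(k)\sqrt{\log k})$-approximation.
\end{theorem}

\begin{proof}
We separate each aligned pair with one cut. This gives an admissible grid with $|H|+|V|\leq k$, and hence with at most $(k/2+1)^2\leq k^2$ cells. An isolated one is alone in its cell, so $W(H,V)\geq n-k^2\geq n/2$. We apply Lemma~\ref{lem:core} with $h=k+1$.

The ratio follows from $\OPT(M)\leq4n$. If $k$ is fixed and $n<2k^2$, we delete the empty lines and columns and try all the grids. \qed
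\end{proof}

\section{Arbitrary matrices}
\label{sect:general}

When there are many aligned pairs, a strip may have many nonempty cells, and a good admissible grid is harder to find. We deal with these two points in turn, assuming $n\geq4$.

\begin{lemma}
\label{lem:split}
Given an admissible grid $(H,V)$, a valid grid of density $\Omega(W(H,V)/\psi(\sqrt n))$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
A strip is \emph{big} if it contains more than $\sqrt n$ ones. There are at most $\sqrt n$ big strips. Let $M_1$ be obtained from $M$ by erasing the ones of the big strips. Let $M_2$ be obtained by erasing the ones of the strips that are neither big nor next to a big strip. Every close pair survives in $M_1$ or in $M_2$, so one of these matrices has at least $W(H,V)/2$ non-isolated ones.

A strip of $M_1$ has at most $\sqrt n$ nonempty cells, and a band of $M_2$ has at most $3\sqrt n$. We apply Lemma~\ref{lem:core} to $M_1$ or to the transpose of $M_2$. We then restore the erased ones and add all the vertical cuts inside their strips. The grid is valid for $M$. No close pair is lost, because such a pair lies in one strip of $V$ or in two consecutive ones, and these strips were not erased. \qed
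\end{proof}

\begin{lemma}
\label{lem:admissible}
An admissible grid with $W(H,V)=\Omega(\OPT(M)^2/n)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
For a fixed $V$, dynamic programming finds an admissible $H$ maximizing $W(H,V)$. Indeed, admissibility is a condition on each band, and the number of non-isolated ones in a band depends only on four consecutive cuts of $H$. It is thus enough to list polynomially many admissible sets $V$, one of which is part of a suitable grid.

For a pair $e$ of ones, let $J_e$ be the interval of all vertical cuts that separate it. If the two ones share a line, we call $J_e$ a \emph{tie}. A set $V$ is admissible if and only if it meets every tie. Let $c_0=0$. As long as some tie lies strictly to the right of $c_{i-1}$, let $I_i$ be such a tie with the least right end, and let $c_i$ be this end. We get an admissible set $V_0=\{c_1,\dots,c_r\}$, and we put $c_{r+1}=q$. We build $H_0$ in the same way.

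Let $(H^*,V^*)$ be an optimal grid, and call its close pairs \emph{good}. If $e$ is good, $J_e$ does not contain two disjoint ties. An interval containing $c_{i-1}$, $c_i$ and $c_{i+1}$ contains $I_i$ and $I_{i+1}$. So a good pair is separated by at most two cuts of $V_0$, and likewise by at most two cuts of $H_0$.

For $2\leq i\leq r$, let $E_i$ be the set of pairs $e$ such that
\begin{itemize}
\item both ones are isolated in $(H_0,V_0)$, and at most two cuts of $H_0$ separate them;
\item $J_e\cap V_0=\{c_{i-1},c_i\}$, which implies $I_i\subseteq J_e$;
\item the intersection $C_e$ of all the ties contained in $J_e$ is nonempty.
\end{itemize}
A one belongs to at most 24 such pairs, so $\sum_i|E_i|\leq12n$. Let $g_i$ be the number of good pairs in $E_i$. A good pair outside all the sets $E_i$ either contains a one that is not isolated in $(H_0,V_0)$, or is close in $(H^*,V_0)$. Hence
$$\OPT(M)\leq8W(H_0,V_0)+4W(H^*,V_0)+\sum_ig_i.$$
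We put $V_0$ in the list. As $\OPT(M)\leq4n$, we are done unless $\sum_ig_i\geq\OPT(M)/2$, which we now assume.

We choose a residue modulo 3 at random. For each $i$ with this residue and $E_i\neq\emptyset$, we pick a uniform $f\in E_i$ and set $\gamma_i=\min C_f$. Let $P_i$ be the union of the intervals $J_e$ with $e\in E_i$ and $\gamma_i\in C_e$. Starting from the set of all vertical cuts, we remove each $P_i\setminus\{\gamma_i\}$, and call $V$ the result.

The interval $P_i$ lies strictly between $c_{i-2}$ and $c_{i+1}$. So a run of consecutive removed cuts lies in a single $P_i$, on one side of $\gamma_i$, and therefore in a single $J_e$ with $\gamma_i\in C_e$. Every tie inside this $J_e$ contains $\gamma_i$, so the run contains no tie. Thus $V$ is admissible. Moreover, a good pair $e\in E_i$ with $\gamma_i\in C_e$ is close in $(H^*,V)$.

If $g_i>0$, then $V^*$ has exactly one cut in $I_i$, and this cut belongs to the interval $C_e$ for every good $e\in E_i$. So, if $e,f\in E_i$ are good and $\min C_e\leq\min C_f$, then $\min C_f\in C_e$. There are at least $g_i^2/2$ such ordered pairs $(e,f)$. By the Cauchy--Schwarz inequality, the expected number of good pairs that are close in $(H^*,V)$ is at least
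$$\frac13\sum_{E_i\neq\emptyset}\frac{g_i^2}{2|E_i|}\geq\frac{(\sum_ig_i)^2}{72n},$$
and $W(H^*,V)$ is at least a quarter of the number of these pairs.

No independence was used. We may thus draw one uniform $\theta\in(0,1]$ and take for $f$ the $\lceil\theta|E_i|\rceil$-th element of $E_i$. This leaves $O(n)$ possible sets $V$, and we list them all. \qed
\end{proof}

\begin{theorem}
\label{theo:general}
MMC has a deterministic polynomial approximation algorithm of ratio $O\big(\sqrt n\,\log^{1/4}n\,/\,2^{\frac12\sqrt{\log n}}\big)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:admissible} and~\ref{lem:split} give a solution of density $\Omega(\OPT(M)^2/(n\psi(\sqrt n)))$. We also compute a valid grid $(H,V)$ from which no cut can be removed. By the argument of \cite[Lemma~1]{WP}, each of its cuts accounts for a close pair, so its density is at least $|H|+|V|\geq2\sqrt n-2$. The larger of the two densities is at least their geometric mean, which is $\Omega(\OPT(M)/(\sqrt n\,\psi(\sqrt n))^{1/2})$. Finally, $\psi(\sqrt n)\leq\sqrt{n\log n}/2^{\sqrt{\log n}}$. \qed
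\end{proof}

\section{Conclusion}

We studied how aligned pairs affect the Maximum Matrix Contraction problem. On large matrices, $k$ such pairs can divide the optimal density by $\varphi(k)$, and by no more, up to powers of $\log k$. For fixed $k$, the same function gives the best approximation ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm also leads to a ratio $o(\sqrt n)$ on all matrices.

The remaining gaps are a factor $\log^3k$ for the density and $\log^5k$ for the ratio. We do not know whether the reduction can be made deterministic, nor whether the constant $\frac12$ in Theorem~\ref{theo:general} can be raised to 1, which would give the ratio $\varphi(\sqrt n)$ up to logarithmic factors. Our bounds are asymptotic and their constants are large, so we make no claim about instances of practical size.

\end{document}
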